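# Divergence of the Bregman CQ method with separate step sizes for the split equality problem in finite-dimensional ℓ_p spaces, p > 2

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bregman CQ method for a consistent split equality problem converges in finite-dimensional ℓ_p spaces, p ≥ 2, when its two variables share a small step size bounded away from zero. We show that, for every p > 2, this fails if each variable has its own step size. The first step size can be constant, while the second switches arbitrarily rarely between two arbitrarily small and arbitrarily close values. In a finite dimension depending on p and on these values, the iterates can then tend to infinity, or have a whole segment of cluster points. For p = 2 and small steps bounded away from zero, this is impossible in finite dimensions. The same construction gives nonconvergence of mirror descent with two learning rates for smooth convex functions and power kernels of exponent 0 < p < 2, including the entropy. A hybrid projection step restores convergence for the split equality problem.

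**Keywords:** split equality problem; Bregman projection; variable step size; mirror descent; hybrid method

**Mathematics Subject Classification:** 47J25, 65K05, 90C25

## 1. Introduction

Let $E_1,E_2,E_3$ be real Banach spaces, let $C\subset E_1$ and $Q\subset E_2$ be closed convex sets, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. The split equality problem (SEP) of Moudafi [13] is to find

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

It contains the split feasibility problem [7]. It also models domain decomposition and two-player games [1], in which $x$ and $y$ belong to different agents.

Schöpfer, Schuster and Louis [16] carried the CQ method to Banach spaces by means of duality mappings and Bregman projections. Wang, Shi and Guo [17] treated the SEP in $p$-uniformly convex and uniformly smooth spaces. With $S=C\times Q$ and $G(x,y)=Ax-By$, their basic step is

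$$w\longmapsto \Pi_S J^{-1}\big(Jw-\rho_nG^*JGw\big). \tag{1.2}$$

They combined it with inertia and with a hybrid projection of Haugazeau type [11], and proved strong convergence. The step size $\rho_n$ may be chosen freely in an interval computed from the current residual.

In finite dimensions, (1.2) converges without the hybrid projection. But it still ties the two agents together, since they must use the same step size. Block methods usually give each block its own [6]. For the SEP this yields

$$\begin{cases}x_{n+1}=\Pi_CJ^{-1}\big(Jx_n-\rho_nA^*J(Ax_n-By_n)\big),\\ y_{n+1}=\Pi_QJ^{-1}\big(Jy_n+\sigma_nB^*J(Ax_n-By_n)\big).\end{cases}\tag{1.3}$$

Convergence theorems for such variable-metric schemes generally impose a summability condition on the variation of the metric [8, 15], or a Kurdyka–Łojasiewicz inequality [2, 6]. Convex functions need not satisfy that inequality [4]. It is natural to ask whether any extra condition is needed in finite-dimensional $\ell_p$ spaces.

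We answer this question. Consider consistent problems in finite-dimensional $\ell_p$ spaces, $p\ge2$, with $\|A\|,\|B\|\le1$ and step sizes in a compact subset of $(0,8^{1-p}]$. Then **(1.3) always converges if and only if $p=2$**. The main result is the negative part, Theorem 3.5. For $p>2$, any two distinct admissible values of $\sigma_n$ suffice to send the iterates to infinity in some finite dimension. Theorem 4.1 gives a bounded nonconvergent example for mirror descent with power kernels of exponent $0<p<2$, which includes the exponentiated gradient method.

The closest earlier counterexamples are those of Bolte and Pauwels [5]. They showed that exact block minimization can fail to converge, and that mirror descent can fail for a specially constructed kernel. Here the kernels are the standard ones and the steps are small. The failure comes from the degeneracy of the kernel at a zero coordinate. To our knowledge this mechanism is new.

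Two techniques are borrowed. Turning nested convex sets into a slowly moving orbit is in the tradition of [4, 5, 12]. Adding fast oscillations to a prescribed curve is in the spirit of Nash [14].

Section 2 contains notation and two elementary lemmas. Section 3 proves the divergence theorem and the complementary convergence statements. Section 4 treats mirror descent and the hybrid method. Section 5 illustrates the construction for $p=4$.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm. Let $p\ge2$ and $1/p+1/q=1$. On $\ell_p^d$ the duality mapping is $Jx=(|x_i|^{p-2}x_i)_i$, and the Bregman distance is

$$\Delta_p(z,x)=\tfrac1p\|z\|^p-\langle Jx,z\rangle+\tfrac1q\|Jx\|_q^q .$$

The Bregman projection $\Pi_Cx$ minimizes $\Delta_p(\cdot,x)$ over $C$. The vector $Jx-J\Pi_Cx$ is normal to $C$ at $\Pi_Cx$, and [16]

$$\Delta_p(z,\Pi_Cx)\le\Delta_p(z,x)-\Delta_p(\Pi_Cx,x),\qquad z\in C. \tag{2.1}$$

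Let $\Gamma$ be the solution set of (1.1). Denote by $T_{\rho,\sigma}$ one step of (1.3), and put

$$\mathcal D_{\rho,\sigma}\big((x',y'),(x,y)\big)=\rho^{-1}\Delta_p(x',x)+\sigma^{-1}\Delta_p(y',y),\qquad \mathcal D_n=\mathcal D_{\rho_n,\sigma_n}.$$

**Lemma 2.1.** *Let $E_1,E_2,E_3$ be finite-dimensional $\ell_p$ spaces, $p\ge2$. Suppose that $\|A\|,\|B\|\le1$ and $0<\rho,\sigma\le8^{1-p}$. For $w^*\in\Gamma$ and every $w$,*

$$\mathcal D_{\rho,\sigma}(w^*,T_{\rho,\sigma}w)\le\mathcal D_{\rho,\sigma}(w^*,w)-\tfrac12\|Gw\|^p. \tag{2.2}$$

*The distance decreases strictly if $w\notin\Gamma$. If $\Gamma\ne\emptyset$, $\rho_n,\sigma_n\in[\epsilon,8^{1-p}]$ with $\epsilon>0$, and $\log(\rho_n/\sigma_n)$ has bounded variation, then (1.3) converges to a point of $\Gamma$.*

*Proof.* The function $a\mapsto|a|^{q-2}a$ is $(q-1)$-Hölder with constant 2. Hence

$$\tfrac1q|a-b|^q\le\tfrac1q|a|^q-b|a|^{q-2}a+2|b|^q.$$

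Apply this in every coordinate and use (2.1). The distance decreases by at least $(1-2\rho^{q-1}-2\sigma^{q-1})\|Gw\|^p$, which gives (2.2). If $Gw=0$ and $w\notin S$, strict decrease follows from (2.1).

For the last statement put $V_n=\rho_n\mathcal D_n(w^*,w_n)$. Then $V_{n+1}\le e^{\kappa_n}(V_n-\frac\epsilon2\|Gw_n\|^p)$ with $\kappa_n\ge0$ and $\sum\kappa_n<\infty$. So $V_n$ converges, $(w_n)$ is bounded and $Gw_n\to0$. Taking a cluster point as $w^*$ gives $V_n\to0$. □

**Lemma 2.2.** *Let closed convex sets $C_k\subset\ell_p^d$ converge to $C\ne\emptyset$ in the Painlevé–Kuratowski sense, and let $x_k\to x$. Then $\Pi_{C_k}x_k\to\Pi_Cx$.*

*Proof.* Choose $c_k\in C_k$ with $c_k\to\Pi_Cx$. We have $\Delta_p(\Pi_{C_k}x_k,x_k)\le\Delta_p(c_k,x_k)$. So the projections are bounded, and each of their cluster points minimizes $\Delta_p(\cdot,x)$ over $C$. □

Our geometric construction takes place in the open positive orthant and works for every $p>0$ with $p\ne2$. There $J$ acts coordinatewise as $x^{p-1}$ if $p>1$, as $\log x$ if $p=1$, and as $-x^{p-1}$ if $p<1$. In each case $J'(x)$ is a positive multiple of $x^{p-2}$. We use the mutually dual local norms

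$$|v|_x^2=\sum_iJ'(x_i)v_i^2,\qquad |\nu|_{x,*}^2=\sum_i\nu_i^2/J'(x_i).$$

## 3. Main results

The following are our standing assumptions on the SEP:

- $E_1,E_2,E_3$ are finite-dimensional $\ell_p$ spaces with $p\ge2$;
- $C$ and $Q$ are closed and convex, and $\|A\|,\|B\|\le1$;
- $\Gamma\neq\emptyset$.

**Algorithm 3.1.** Choose $w_0\in S$ and $\rho_n,\sigma_n\in[\epsilon,8^{1-p}]$, where $\epsilon>0$. Generate $w_n=(x_n,y_n)$ by (1.3).

The counterexample is built in three stages. We first construct a divergent curve that enters a sequence of half-spaces at a uniformly positive angle in the local norms, and never leaves them. We then replace it by a chain of exact Bregman projections with two alternating weights. Finally we make the algorithm follow this chain.

**Lemma 3.2.** *Let $p>0$, $p\ne2$. There are $\Lambda>0$, a locally Lipschitz curve $\gamma:[0,\infty)\to(0,\infty)^4$, vectors $\nu(t)\in\mathbb R^4$ and a point $\gamma^*\in(0,\infty)^4$ with the following properties.*

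*(i) $|\gamma'(t)|_{\gamma(t)}\le\Lambda$ almost everywhere, and $|\nu(t)|_{\gamma(t),*}\le\Lambda$.*

*(ii) For each $T$ there is $\delta_T\in(0,1]$ such that*

$$\nu(s)\cdot(\gamma(t)-\gamma(s))\ge\min\{t-s,\delta_T\}\qquad(s\le T,\ t\ge s).$$

*(iii) For every $s$,*

$$\nu(s)\cdot(\gamma^*-\gamma(s))\ge1,\qquad \liminf_{t\to\infty}\frac{\nu(s)\cdot(\gamma(t)-\gamma(s))}{1+|\gamma(t)|}>0.$$

*(iv) The first three coordinates of $\gamma$ converge. The fourth can be chosen to be either $v(t)=(1+t)^{2/p}$ or $v(t)=(2+\sin t)^{2/p}$.*

*Proof.* Put $r=2/p$ and $\psi(h,h')=h^{1-r}(h'^r-h^r)/r$. We shall construct a polygonal path $(u,z,h)$ of infinite duration and bounded speed. Along it $h>0$ and $u,z\ge0$, the variable $u$ converges, and $z,h\to0$. Each leg carries coefficients $(e,k)$ from a fixed finite set. For a constant $L>0$, the following will hold.

(a) If $P=(u,z,h)$ lies on a leg with coefficients $(e,k)$, and $P'=(u',z',h')$ is any later point, then

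$$F(P,P'):=L(u'-u)+e(z'-z)+k\psi(h,h')\ge0.$$

(b) The rate $L\dot u+e\dot z+k\dot h$ is at least a fixed $c>0$ on every leg. The same is true when the coefficients of a leg are paired with the velocity of the next leg.

Given such a path, define

$$\gamma=(2+u-e^{-t},\ 1+z,\ h^r,\ v),\qquad \nu=\frac2c\Big(L,\ e,\ \frac kr h^{1-r},\ \nu_4\Big).$$

Here $\nu_4=1/v$ for the first choice of $v$, and $\nu_4=0$ for the second. Since $(h^r)^{(p-2)/2}=h^{1-r}$, property (i) holds.

The fourth coordinate contributes nonnegatively to (ii). Only finitely many legs meet $[0,T+1]$. So (b) and continuity give $\nu(s)\cdot\gamma'(t)\ge1$ when $s\le T$ and $t-s\geq 0$ is small. For larger $t-s$, use (a) and the term $-e^{-t}$. This proves (ii).

The second part of (iii) follows from (ii) when $v$ is bounded, and from $\nu_4>0$ when $v\to\infty$. For the first part take $\gamma^*=(U,1,1,1)$ with $U$ large. This works because $\nu_3$ is bounded when $p>2$, while for $p<2$ our path will have $k\ge0$ and $h\le1$.

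*The path for $p>2$.* Here $r<1$, so $\psi(h,h')\le h'-h$. Fix $k_1\in(r,1)$. Since $k_1/r>1$, there is $M\ge2$ such that

$$M\theta-1-\frac{k_1}r(\theta^r-1)\ge0\qquad(\theta\ge0). \tag{3.1}$$

Let $i^*$ be the largest power of two dividing $i\ge1$, and set

$$b_i=\frac1{i\log^2(i+2)},\qquad H_i=2i^*b_i.$$

Then $\sum b_i<\infty$ and $H_i\to0$. Moreover $\sum H_i=\infty$, since the sum of $i^*$ over $2^n\le i<2^{n+1}$ is at least $n2^{n-1}$.

If $i<j$, then $\min\{i^*,j^*\}$ divides both $i$ and $j-i$. Since $b_i$ decreases and $b_{2i}\ge b_i/8$, we get

$$\sum_{i\le l<j}b_l\ge\tfrac18\min\{i^*,j^*\}\,b_i\ge\tfrac1{16}\min\{H_i,H_j\}. \tag{3.2}$$

The $i$th loop consists of the four legs below. We take $e=1$ throughout, start with $u=0$, and keep $u$ constant on legs 1–3.

| Leg | Motion of $(z,h)$ | Speed | $k$ |
|---|---|---|---|
| 1 | $(b_i,b_i)\to(H_i,H_i)$ | $\dot h=1$ | $-k_1$ |
| 2 | $(H_i,H_i)\to(MH_i,H_i)$ | $\dot z=1$ | $-(M+1)$ |
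| 3 | $(MH_i,H_i)\to(Mb_i,b_i)$ | $\dot h=-1$ | $-(M+1)$ |
| 4 | $(Mb_i,b_i)\to(b_{i+1},b_{i+1})$ | $\dot u=1$, duration $b_i$ | $0$ |

The total duration is infinite. If $L\ge M+1$, direct substitution gives (b) with $c=1-k_1$.

We check (a), first within one loop. Let $P$ lie on leg 1. If $P'$ is on leg 1 or 2, then $F\ge(1-k_1)(h'-h)\ge0$. If $P'$ is on leg 3, use (3.1) with $\theta=h'/h$.

Next let $P$ lie on leg 2 or 3. The case of $P'$ on leg 2 is immediate. If $P'$ is on leg 3, then

$$F\ge M(h'-h)-(M+1)(h'-h)\ge0.$$

Along leg 4, $F(P,\cdot)$ is nondecreasing for every $P$.

Now let $P$ lie on legs 1–3 of loop $i$, and let $P'$ lie in loop $j>i$. There is a fixed $c_1>0$ such that $z\le(|k|/r-c_1)h$. Also $z'\ge h'$. With $\theta=h'/h$, it follows that

$$z'-z+k\psi(h,h')\ge h\Big(\theta+c_1-\frac{|k|}r\theta^r\Big)\ge-C_1\min\{h,h'\}$$

for a constant $C_1$. Indeed, the bracket is bounded below, and it is positive for small $\theta$. By (3.2), $u'-u\ge\min\{h,h'\}/16$. So (a) holds once $L\ge16C_1$.

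Finally, $Lu+z$ increases on leg 4, and on legs 1–3 it is at least its value at the start of the loop. This proves (a) for $P$ on leg 4.

*The path for $p<2$.* Here $r>1$, and $\psi(h,h')\to\infty$ as $h\downarrow0$ with $h'$ fixed. Take $L=2$. For the $i$th cycle put $b=2^{-i}$ and $N=2^i$. Working downwards, choose

$$0<h_1<\dots<h_{N+1}\le b\quad\text{with}\quad\psi(h_l,h_{l+1})\ge b.$$

Start at $(z,h)=(0,h_1)$. For $l=1,\dots,N$ perform two legs at unit speed, with $u$ constant:

- a *stroke*, in which $z$ crosses $[0,b]$ in the direction $e_l=(-1)^{l+1}$, with coefficients $(e_l,1)$;
- a *lift* from $h_l$ to $h_{l+1}$, with coefficients $(e_{l+1},1)$.

Finish the cycle with two legs of duration $b$, with $z=0$, $\dot u=1$ and coefficients $(1,0)$. On the first, $h$ is constant. On the second, $h$ moves to the initial height of the next cycle. Every cycle lasts at least one unit of time, and (b) holds with $c=1$.

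Let $P$ lie on a stroke. Until the end of the following lift, all terms of $F$ are nonnegative. From then until the end of the first closing leg, $\psi\ge b$ compensates for $e(z'-z)\ge-b$. Afterwards $L(u'-u)\ge2b$ compensates for this term and for $\psi\ge-b$.

If $P$ lies on a lift, then $e(z'-z)\ge0$ for all later points, and $\psi$ can be negative only after $u$ has increased by $b$. If $P$ lies on a closing leg, then $z=0$ and (a) is clear. □

Fix distinct positive numbers $\lambda_0,\lambda_1$, and extend them with period two. For $D=8+m$ put

$$W_j=\operatorname{diag}(I_4,\lambda_jI_4,I_m).$$

Given points $Y_0,Y_1,\dots$ of $(0,\infty)^D$, define $Y(\mu)$, $\mu\ge0$, by interpolating the vectors $JY_j$ linearly. Given also a point $Z$, call $\zeta\in\mathbb R^D$ *$j$-admissible* if the affine function $a(\xi)=\zeta\cdot(Y_{j+1}-\xi)$ satisfies

$$a(Z)<0,\qquad \frac d{d\mu}a(Y(\mu))<0\ \text{ on }[j+1,j+2],\qquad \sup_{\mu\ge j+2}\frac{a(Y(\mu))}{1+|Y(\mu)|}<0. \tag{3.3}$$

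These conditions are open in $\zeta$. Let $\omega>0$ be determined by $J'(\omega)=1$.

**Lemma 3.3.** *Let $\gamma$ be as in Lemma 3.2. There are $m$, points $Y_j,Z\in(0,\infty)^{8+m}$, and times $t_k\uparrow\infty$ such that $W_j(JY_{j+1}-JY_j)$ is $j$-admissible for every $j$. Moreover,*

$$t_{k+1}-t_k\to0,\qquad Y_{j+1}-Y_j\to0,\qquad Y_{2k}-(\gamma(t_k),\gamma(t_k),\omega\mathbf 1)\to0.$$

*Proof.* **The chain.** Let $\tau$ be a positive decreasing $C^1$ function, to be chosen below. Put $t_0=0$, $\tau_k=\tau(t_k)$, $t_{k+1}=t_k+\tau_k$ and $g_k=\gamma(t_k)$. Then $t_k\to\infty$. Since $\lambda_0\ne\lambda_1$, the system

$$\begin{gathered}\alpha_{2k}+\alpha_{2k+1}=\beta_{2k}+\beta_{2k+1}=Jg_{k+1}-Jg_k,\\ \alpha_j+\lambda_j\beta_j=\tau_k\nu(t_k)\qquad(j=2k,\,2k+1)\end{gathered} \tag{3.4}$$

has a unique solution in $\mathbb R^4$. It is a linear combination of the right-hand sides, with coefficients depending only on $\lambda_0,\lambda_1$.

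Let $m\ge4$, and extend the standard basis of $\mathbb R^m$ to all integer indices by $e_{i+m}=-e_i$. Put

$$U_j=-(e_{j+1}+\dots+e_{j+m-1}),\qquad\varphi_j=U_{j+1}-U_j=e_j+e_{j+1}.$$

Then $|\varphi_j\cdot U_l|\le2$ for all $j,l$, and

$$\varphi_j\cdot(U_l-U_{j+1})=1\qquad(j+2\le l\le j+m-1). \tag{3.5}$$

With a constant $R$ specified below, define $Z=(\gamma^*,\gamma^*,\omega\mathbf 1)$ and

$$\begin{aligned}JY_{2k}&=(Jg_k,\ Jg_k,\ J(\omega\mathbf 1)+2R\tau_kU_{2k}),\\ JY_{2k+1}&=(Jg_k+\alpha_{2k},\ Jg_k+\beta_{2k},\ J(\omega\mathbf 1)+2R\tau_kU_{2k+1}).\end{aligned}$$

Fix $j$, put $k=\lfloor j/2\rfloor$, and write

$$\zeta=\tau_k^{-1}W_j(JY_{j+1}-JY_j)=(\zeta',\zeta'')\in\mathbb R^8\times\mathbb R^m.$$

For $\mu>j+1$ put $l=\lfloor\mu/2\rfloor$, and write

$$Y(\mu)=(g_l,g_l,\omega\mathbf 1)+(\xi'_\mu,\xi''_\mu),\qquad Y_{j+1}=(g_k,g_k,\omega\mathbf 1)+(\bar\xi',\bar\xi'').$$

By (3.4), the two four-dimensional parts of $\zeta'$ add up to $\nu(t_k)$. Therefore

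$$\zeta\cdot(Y(\mu)-Y_{j+1})=\nu(t_k)\cdot(g_l-g_k)+\zeta'\cdot(\xi'_\mu-\bar\xi')+\zeta''\cdot(\xi''_\mu-\bar\xi''). \tag{3.6}$$

**The constants.** Let $T$ be the integer with $T-1\le t_k<T$. Decrease $\delta_T$ so that the local norms at $\gamma(s)$ and $\gamma(t)$ differ by at most a factor 2 whenever $s\le T$ and $|t-s|\le\delta_T$.

By Lemma 3.2(i) and (3.4), there is $R$, depending only on $\Lambda,\lambda_0,\lambda_1$, for which the following bounds hold when $\tau$ is sufficiently small. They are taken in the local norms at $(g_k,g_k)$. The dual norm of $\zeta'$ is at most $R$. If $t_l\le t_k+\delta_T$, then $\xi'_\mu$, $\bar\xi'$ and the first eight components of $dY/d\mu$ have norm at most $R\tau_k$. Fix this $R$, and then fix $m\ge36R^2+4$.

Given any positive numbers $\eta_T\downarrow0$, we can choose $\tau$ so that, at all times beyond $T-1$, both $\tau,|\tau'|$ and the Euclidean norms of the deviations $\xi'_\mu,\xi''_\mu,\bar\xi',\bar\xi''$ are at most $\eta_T$. Indeed, on each compact time interval this only requires $\tau$ and $|\tau'|$ to be small. Such a choice makes the $Y_j$ well defined and gives the three limits in the statement.

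Below, $o(1)$ denotes a quantity that tends to zero with $\eta_T$ for fixed $T$, uniformly in the indices concerned. In particular, $\zeta''=2R\varphi_j+o(1)$.

**Admissibility.** There are four ranges of $\mu$.

1. For $j+1\le\mu\le j+2$, the derivative of the left side of (3.6) is at least $(4R^2-R^2-o(1))\tau_k$, because $\varphi_j\cdot\varphi_{j+1}=1$.

2. For $j+2\le\mu\le j+m-1$, the first term on the right of (3.6) is nonnegative. The second is at least $-2R^2\tau_k$. By (3.5), the third equals $(4R^2+o(1))\tau_k$.

3. For $\mu\ge j+m-1$ with $t_l\le t_k+\delta_T$, the first term is at least $t_l-t_k\ge(m/2-1-o(1))\tau_k$. Since $\tau$ decreases, the other two together are at least $-(18R^2+o(1))\tau_k$.

4. For $t_l>t_k+\delta_T$, the first term is at least $\delta_T$ and the other two are $o(1)$.

Choose each $\eta_T$ small enough. Then the derivative in the first range is positive, and (3.6) is positive in the other three. In the fourth range, (3.6) is at least half of its first term. Together with Lemma 3.2(iii), this gives the last two conditions in (3.3). The same decomposition gives $\zeta\cdot(Z-Y_{j+1})\ge1-o(1)>0$. □

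The next lemma shows that an iteration pushed only by violated, or nearly violated, constraints follows one link of the chain. We aim each new constraint from the point actually reached, so errors do not accumulate.

**Lemma 3.4.** *Let $\zeta_i$ be $i$-admissible for $i<j$, and write $a_i(\xi)=\zeta_i\cdot(Y_{i+1}-\xi)$. There is a neighbourhood $O_j$ of $Y_j$ with the following property. Suppose that $\hat\xi\in O_j$ and $a_i(\hat\xi)\le0$ for $i<j$. Define $\zeta_j$ and $X(\mu)$ by*

$$\zeta_j=W_j(JY_{j+1}-J\hat\xi),\qquad W_jJX(\mu)=W_jJ\hat\xi+\sum_{i\le j}\mu_i\zeta_i .$$

*Then $\zeta_j$ is $j$-admissible. For each $\eta>0$ there are $\kappa\in(0,\eta)$ and a compact box $\mathcal B\ni0$ in $\mathbb R^{j+1}$ such that:*

*(i) On $\mathcal B$, we have $a_i(X)\le0$ for $i<j$, and $|X-Y_{j+1}|\le|\hat\xi-Y_{j+1}|+\eta$.*

*(ii) Let $\xi_n\in\mathbb R^D$, and let $\mu^n$ be coordinatewise nondecreasing with $\mu^0=0$. Suppose that, whenever $\mu^n\in\mathcal B$,*

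$$|\xi_n-X(\mu^n)|\le\kappa,\qquad|\mu^{n+1}-\mu^n|\le\kappa,\qquad\mu_i^{n+1}=\mu_i^n\ \text{ if }a_i(\xi_n)<-\kappa. \tag{3.7}$$

*Then $\mu^n\in\mathcal B$ for all $n$. If also $\xi_n\to\xi$ with $a_j(\xi)\le0$, then $|\xi-Y_{j+1}|\le\eta$.*

*Proof.* For $O_j$ small, $\zeta_j$ is admissible by openness. The arc $X(0,\dots,0,\mu_j)$, $0\le\mu_j\le1$, joins $\hat\xi$ to $Y_{j+1}$. It is monotone in each coordinate and $C^1$-close to $Y|_{[j,j+1]}$. By (3.3), the functions $a_i$ with $i\le j-2$ are negative on it, and $a_{j-1}$ decreases strictly along it.

Each $a_i(X(\mu))$ is strictly decreasing in $\mu_i$, because $(W_jJ)^{-1}$ is strictly monotone. Choose first $\delta>0$ and then $\delta'>0$ small, and put

$$\mathcal B=\{0\}^{j-1}\times[0,2\delta']\times[0,1+2\delta].$$

For $j=0$ only the last factor is present. We can arrange that (i) holds and that, on $\mathcal B$:

- $a_i(X)<0$ for $i\le j-2$;
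- $a_{j-1}(X)<0$ if $\mu_{j-1}\ge\delta'$;
- $a_j(X)<0$ if $\mu_j\ge1+\delta$, and $a_j(X)>0$ if $\mu_j\le1-\delta$;
- $|X-Y_{j+1}|\le\eta/2$ if $\mu_j\ge1-\delta$.

By compactness, the strict inequalities hold with a uniform margin. Take $\kappa<\min\{\delta,\delta',\eta/2\}$ small compared with that margin.

Under (3.7), the coordinates $\mu_i$ with $i\le j-2$ never move. The coordinate $\mu_{j-1}$ moves only while it is below $\delta'$, and $\mu_j$ moves only while it is below $1+\delta$. Hence $\mu^n$ stays in $\mathcal B$ and converges. The condition $a_j(\xi)\le0$ forces $\lim\mu_j^n>1-\delta$, which proves the last assertion. □

We can now prove the main theorem.

**Theorem 3.5.** *Let $p>2$, and let $\rho,\sigma',\sigma''\in(0,8^{1-p}]$ with $\sigma'\ne\sigma''$. For each of the two behaviours below, there are a finite $d$, a consistent SEP with*

$$E_1=\ell_p^d,\qquad E_2=Q=\ell_p^4,\qquad E_3=\ell_p^5,\qquad\|A\|=\|B\|=1,$$

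*a point $w_0\in S$, and steps $\rho_n=\rho$, $\sigma_n\in\{\sigma',\sigma''\}$, for which Algorithm 3.1 has that behaviour:*

*(a) $\|w_n\|\to\infty$;*

*(b) $(w_n)$ is bounded and its cluster set is a nondegenerate segment.*

*The successive times at which $\sigma_n$ changes can be made larger than any prescribed sequence.*

*Proof.* Let $\sigma^{(j)}=\sigma'$ for even $j$ and $\sigma^{(j)}=\sigma''$ for odd $j$. Apply Lemma 3.3 with $\lambda_j=1+\rho/\sigma^{(j)}$. Use the first choice of $v$ in Lemma 3.2 for (a), and the second for (b).

Let $P:\mathbb R^D\to\mathbb R^4$ select coordinates 5 to 8. Take $d=D+1$, write $x=(\xi,g)$, and set

$$A(\xi,g)=(P\xi,g),\qquad By=(y,0),\qquad\iota(\xi)=((\xi,0),P\xi).$$

We shall choose $i$-admissible vectors $\zeta_i$ and numbers $\varepsilon_i>0$. They define

$$C_j=\{(\xi,g):\ g\ge0,\ \ g\ge\varepsilon_ia_i(\xi)\ \text{ for }0\le i\le j\}.$$

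The solution set for $C_j$ is

$$\Gamma_j=\{\iota(\xi):a_i(\xi)\le0\text{ for }i\le j\}.$$

It contains $\iota(Z)$ and does not depend on the $\varepsilon_i$. We also use $C_{-1}=\{g\ge0\}$.

**Step 1. One link.** Suppose that $\zeta_i,\varepsilon_i$ have been chosen for $i<j$. Let $\hat\xi\in O_j$ satisfy $\iota(\hat\xi)\in\Gamma_{j-1}$. Define $\zeta_j$ by Lemma 3.4 and fix $\eta>0$.

Write $\sigma=\sigma^{(j)}$. Let $T_\varepsilon$ be the iteration map for $C_j$ with $\varepsilon_j=\varepsilon$, and let $T_0$ be the map for $C_{j-1}$, both with steps $(\rho,\sigma)$. Every point of $C_{j-1}$ is a limit of points of $C_j$ as $\varepsilon\to0$, obtained by raising $g$. By Lemma 2.2, $T_\varepsilon\to T_0$ uniformly on compact sets.

Consider an orbit $w_n=((\xi_n,g_n),y_n)$ of $T_\varepsilon$ starting near $\iota(\hat\xi)$. By Lemma 2.1 it converges to a point of $\Gamma_j$. By (2.2) with $w^*=\iota(Z)$, all these orbits lie in one compact set $\mathcal K$.

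The continuous function

$$V(w)=\min_{w^*\in\Gamma_{j-1}}\mathcal D_{\rho,\sigma}(w^*,w)$$

decreases strictly under $T_0$ outside $\Gamma_{j-1}$. Thus, for each $\theta>0$,

$$\max\{V(T_0w):w\in\mathcal K,\ V(w)\le\theta\}<\theta.$$

For small $\varepsilon$, the inequality $V(w_n)\le\theta$ therefore propagates along the orbit. Since $T_0$ fixes $\Gamma_{j-1}$ pointwise, we obtain

$$\sup_n\big(|w_n-\iota(\xi_n)|+|w_{n+1}-w_n|\big)\to0\quad\text{as }(w_0,\varepsilon)\to(\iota(\hat\xi),0). \tag{3.8}$$

Put $\Theta_n=J\xi_n+(\rho/\sigma)P^*Jy_n$. The two gradient terms in (1.3) cancel in $\Theta_{n+1}-\Theta_n$. Only the normal vector of the polyhedron $C_j$ remains. Hence

$$\Theta_n=\Theta_0+\sum_{i\le j}\mu_i^n\zeta_i,$$

where $\mu^0=0$ and $\mu^n$ is nondecreasing. An increment $\mu_i^{n+1}-\mu_i^n$ can be positive only if $\varepsilon_ia_i(\xi_{n+1})=g_{n+1}\ge0$. It follows that

$$(\Theta_{n+1}-\Theta_n)\cdot(Z-\xi_{n+1})\ge\sum_{i\le j}(\mu_i^{n+1}-\mu_i^n)\,|a_i(Z)|.$$

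By (3.8), these increments are uniformly small, and so is $\Theta_n-W_jJ\xi_n$. Thus (3.7) holds when $w_0$ is close enough to $\iota(\hat\xi)$ and $\varepsilon$ is small enough.

Lemma 3.4 now shows that the orbit converges to some $\iota(\xi)\in\Gamma_j$ with $|\xi-Y_{j+1}|\le\eta$. We may also require that, for all $n$,

$$|\xi_n-Y_{j+1}|\le|\hat\xi-Y_{j+1}|+2\eta,\qquad|w_n-\iota(\xi_n)|\le\eta. \tag{3.9}$$

**Step 2. Joining the links.** All orbits in this step start at $\iota(Y_0)$. We construct times $0=N_0<N_1<\cdots$ and orbits $(w^j_n)_n$ for the sets $C_j$. The orbit $w^j$ uses $\sigma^{(i)}$ on $[N_i,N_{i+1})$ for $i<j$, and uses $\sigma^{(j)}$ from $N_j$ onwards. It will converge to $\iota(\hat\xi_{j+1})$ with $\hat\xi_{j+1}\in O_{j+1}$. We begin with the constant orbit $w^{-1}$ and $\hat\xi_0=Y_0$.

At stage $j$, the point $\hat\xi_j$ determines $\zeta_j$, and hence $O_{j+1}$. Choose $\eta\le2^{-j}$ so that the closed $\eta$-ball around $Y_{j+1}$ lies in $O_{j+1}$.

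For $j\ge1$, choose $N_j$ so large that $w^{j-1}_{N_j}$ lies in an open neighbourhood of $\iota(\hat\xi_j)$ allowed by Step 1. We are free to take $N_j$ as large as we wish. Then choose $\varepsilon_j$ so small that Step 1 applies to the orbit starting at $w^j_{N_j}$, and that

$$|w_n^j-w_n^{j-1}|\le2^{-j}\qquad(n\le N_j). \tag{3.10}$$

This is possible by Lemma 2.2, since only finitely many iterations are involved in (3.10). The induction continues.

Put $C=\bigcap_jC_j$ and $\sigma_n=\sigma^{(j)}$ for $N_j\le n<N_{j+1}$. This SEP has the solution $\iota(Z)$. By Lemma 2.2, its orbit is $w_n=\lim_jw_n^j$. From (3.9), (3.10) and $Y_{j+1}-Y_j\to0$, we conclude that

$$\max_{N_j\le n\le N_{j+1}}|w_n-\iota(Y_j)|\to0.$$

Lemmas 3.2(iv) and 3.3 now give (a) and (b). □

To show that $p=2$ is a true exception, we need a Euclidean length estimate. For exact projections it belongs to the theory of self-contracted curves [9, 18], and relaxations of that theory are studied in [10]. The averaging over directions below comes from the mean-width argument used there.

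**Lemma 3.6.** *Let $K_0\supset\dots\supset K_N$ be closed convex subsets of $\mathbb R^d$, and let $\Lambda\ge1$. Suppose that $x_k\in K_k$ and $|x_{k+1}-x_k|\le\Lambda\operatorname{dist}(x_k,K_{k+1})$. Then*

$$\sum_{k<N}|x_{k+1}-x_k|\le c(d,\Lambda)\operatorname{dist}(x_0,K_N).$$

*Proof.* Delete zero steps. For an index interval $I=[s,t]$, let $L(I)$ be the length of the corresponding polygon, and put $H(I)=\max_{k\in I}\operatorname{dist}(x_k,K_t)$. Enlarging $I$ does not decrease $H(I)$. We first show that $L(I)\le c_1H(I)$ for a constant $c_1=c_1(d,\Lambda)\ge1$.

Call $I$ a *$(j,\delta)$-block* if it has a marked point $P=x_k$, $k\in I$, and vectors $n_0,\dots,n_j$ of norm at most 1, such that

$$n_0\cdot(P-y)\ge\delta L(I),\qquad n_i\cdot(P-y)\ge0\qquad(y\in K_t,\ 1\le i\le j).$$

When $j\ge1$, we also require that $n_1,\dots,n_j$ span a parallelepiped of $j$-volume at least $\delta$. Every single step is a $(0,1/\Lambda)$-block. Call a run of consecutive $(j,\delta)$-blocks *flat* if all its vectors lie within $\varepsilon$ of one $j$-dimensional subspace $V$.

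We claim that, for a suitable $\varepsilon=\varepsilon(j,\delta)\in(0,\delta)$, every flat run with union $I=[s,t]$ has a marked point satisfying

$$\operatorname{dist}(P,K_t)\ge\varepsilon L(I). \tag{3.11}$$

For $j=0$ there are no flat runs, since $|n_0|\ge\delta$. Let $j\ge1$. The projection of $n_0+\sum_{i\ge1}[0,1]n_i$ onto $V$ has volume at least $\delta/2$ when $\varepsilon$ is small. It lies in the ball of radius $j+1$. By averaging, some $u\in V$ belongs to these projections for blocks of total length at least $c_2L(I)$, where $c_2=c_2(j,\delta)>0$.

Let $P_1,\dots,P_h$ be the marked points of those blocks, in order, and let $\ell_1,\dots,\ell_h$ be their lengths. Let $P_{h+1}$ be the point of $K_t$ nearest to $P_1$. Then

$$u\cdot(P_i-P_{i+1})\ge\delta\ell_i-(j+1)\varepsilon|P_i-P_{i+1}|.$$

Since $\sum|P_i-P_{i+1}|\le3L(I)$, summation gives

$$(j+1)\operatorname{dist}(P_1,K_t)\ge\big(\delta c_2-3(j+1)\varepsilon\big)L(I).$$

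This proves (3.11) for small $\varepsilon$.

We now show, by downward induction on $j$, that $L\le c(j,\delta)H$ for every run of $(j,\delta)$-blocks. For $j=d$ all runs are flat. For $j<d$, cut the run greedily into minimal non-flat runs and a flat remainder.

A minimal non-flat run $I=[s,t]$ is a flat run, possibly empty, followed by one block. So it has a marked point $P$ and a unit vector $n$ with

$$n\cdot(P-y)\ge\delta'L(I)\quad(y\in K_t),\qquad\delta'=\varepsilon/2.$$

Let $V$ be the span of the vectors $n_1,\dots,n_j$ attached to $P$. Some vector $n'$ of the run is at distance greater than $\varepsilon$ from $V$, and it satisfies $n'\cdot(P-y)\ge-L(I)$ on $K_t$. Both $n$ and $(n+\delta'n')/2$ pair nonnegatively with $P-y$. One of them is at distance at least $\delta'\varepsilon/4$ from $V$.

Thus $I$ is a $(j+1,\delta\delta'\varepsilon/4)$-block. The induction hypothesis handles these blocks, and (3.11) handles the remainder. This proves $L\le c_1H$.

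It remains to bound $H$. Place the origin at the point of $K_N$ nearest to $x_0$. Then $|x_{k+1}|\le(1+\Lambda)|x_k|$, so we may assume that $|x_0|=1$. Put $b=2(1+\Lambda)$, and let $t_i$ be the first index with $|x_{t_i}|\ge b^i$, when it exists.

The interval $[t_{i-1},t_i]$ has length at least $b^i/2$. Hence it contains a point $P_i$ with

$$|P_i|\le b^{i+1}/2,\qquad|P_i|\ge\operatorname{dist}(P_i,K_{t_i})\ge b^i/(2c_1).$$

If $i'>i$ and $b^{i'-i-1}\ge c_1$, then $|P_{i'}|\ge|P_i|$. In that case $K_{t_i}$ contains $|P_i|P_{i'}/|P_{i'}|$, so the directions of $P_i$ and $P_{i'}$ are $1/(bc_1)$-separated. Compactness of the sphere bounds the number of indices $i$. This bounds $\max_k|x_k|$, and hence $H$. □

**Theorem 3.7.** *Under the standing assumptions, Algorithm 3.1 converges to a point of $\Gamma$, with $\sum|w_{n+1}-w_n|<\infty$, in each of the following cases:*

*(i) $p=2$;*

*(ii) $p>2$, and $(w_n)$ has a cluster point $w^*\in\Gamma$ with no zero coordinate.*

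*Proof.* Let $f=\|G\cdot\|^p/p$. In case (i), take any $w^*\in\Gamma$ and let $U$ be the whole space. In case (ii), let $U$ be a small closed ball around $w^*$.

On $U$, the distances $\mathcal D_n$ are uniformly comparable to the squared Euclidean distance. Moreover,

$$f(w')\le f(w)+\langle\nabla f(w),w'-w\rangle+\mathcal D_n(w',w)\qquad(w,w'\in U).$$

In case (i) this follows from the bound on the step sizes. In case (ii) it follows from $\nabla^2f(w^*)=0$.

The point $w_{n+1}$ minimizes $\langle\nabla f(w_n),\cdot\rangle+\mathcal D_n(\cdot,w_n)$ over $S$. If $w_n,w_{n+1}\in U$, the optimality condition and convexity give

$$f(w_{n+1})+\mathcal D_n(w,w_{n+1})\le f(w)+\mathcal D_n(w,w_n)\qquad(w\in S). \tag{3.12}$$

So the sets $K_n=\{w\in S\cap U:f(w)\le f(w_n)\}$ decrease and contain $w^*$. For $w\in K_{n+1}$, (3.12) gives $|w-w_{n+1}|\le c|w-w_n|$ with a uniform constant. Thus Lemma 3.6 applies as long as the orbit stays in $U$.

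In case (i), this gives finite length. Taking $w=w^*$ in (3.12) then gives $f(w_n)\to0$.

In case (ii), by (2.2) there is a smaller ball $U'$ around $w^*$ from which one step always lands in $U$. Start from an iterate sufficiently close to $w^*$. Lemma 3.6 shows inductively that the orbit remains in $U'$ and has finite length. Its limit is $w^*$. □

**Corollary 3.8.** *Let $p\ge2$. Algorithm 3.1 converges for all data satisfying the standing assumptions, and all allowed step sizes, if and only if $p=2$.*

**Remark 3.9.**

(1) The values $\rho,\sigma',\sigma''$ all lie in the self-adaptive range of [17], taken with $c_q=2$. Indeed, their $(q-1)$th powers are at most $1/8$, while $q\|Gw\|^p/(2\|G^*JGw\|^q)\ge q/4$. Only the requirement of a common step size has been removed.

(2) Bounded variation in Lemma 2.1 cannot be replaced by any prescribed unbounded growth of the total variation, because the switches in Theorem 3.5 can be arbitrarily rare.

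(3) Theorem 3.7(ii) shows that a nonconvergent orbit can accumulate at a solution only if that solution has a zero coordinate.

(4) In Theorem 3.5 the step sequence is constructed together with the data. We do not claim that a particular adaptive rule generates it. The dimension that we use grows as $\sigma''/\sigma'\to1$.

## 4. Applications

### 4.1. Mirror descent with two learning rates

Let $0<p<2$, and let $J$ be as in Section 2. The corresponding kernel is strongly convex on bounded sets. It is the $p$th power of the $\ell_p$ norm for $1<p<2$, the Shannon entropy for $p=1$, and a Tsallis entropy for $p<1$. Consider

$$J\xi_{n+1}=J\xi_n-\operatorname{diag}(\rho I_4,\sigma_nI_4,\rho I_m)\,\nabla f(\xi_n). \tag{4.1}$$

For $p=1$ this is the unnormalized exponentiated gradient method. For the theory with a single learning rate, see [3].

**Theorem 4.1.** *Let $0<p<2$ and $\rho,\sigma',\sigma''>0$, with $\sigma'\ne\sigma''$. There are $D=8+m$ and a bounded set $\Omega\subset(0,\infty)^D$ with the following property. For every $\ell>0$ there are a convex $C^\infty$ function $f:\mathbb R^D\to[0,\infty)$, a starting point, and rates $\sigma_n\in\{\sigma',\sigma''\}$ such that:*

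- *$\nabla f$ is $\ell$-Lipschitz, and $f$ vanishes at a point of $(0,\infty)^D$;*
- *the sequence (4.1) is well defined and stays in $\Omega$;*
- *its cluster set is a nondegenerate segment.*

*Proof.* Use Lemma 3.3 with the bounded choice of $v$ and $\lambda_j=\rho/\sigma^{(j)}$. Let $\chi$ vanish on $(-\infty,0]$, with $\chi''$ a smooth bump function that is positive exactly on $(0,1)$. In place of the sets $C_j$, use

$$f_j=\sum_{i\le j}\varepsilon_i\,\chi\circ a_i.$$

Consider one link, with the rate $\sigma^{(j)}$ and a starting point $\xi_0$ near $\hat\xi$. Iteration (4.1) for $f_j$ reads

$$W_jJ\xi_n=W_jJ\xi_0+\sum_{i\le j}\mu_i^n\zeta_i,\qquad\mu_i^{n+1}-\mu_i^n=\rho\varepsilon_i\chi'(a_i(\xi_n)).$$

While $\mu^n\in\mathcal B$, the difference $\xi_n-X(\mu^n)$ tends to zero uniformly as $\xi_0\to\hat\xi$. By Lemma 3.4(i) and $\chi'(0)=0$, the increments with $i<j$ also tend to zero uniformly. The last increment tends to zero with $\varepsilon_j$. Hence the next iterate is defined, and (3.7) holds.

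By Lemma 3.4, $\mu^n$ remains in $\mathcal B$, so $\mu^n$ and $\xi_n$ converge. The increments tend to zero, so the limit $\xi$ satisfies $a_i(\xi)\le0$ for all $i\le j$. Therefore $|\xi-Y_{j+1}|\le\eta$, and the first bound in (3.9) holds.

Join the links as in Step 2 of Theorem 3.5. A finite part of the orbit depends continuously on $\varepsilon_j$ at $\varepsilon_j=0$. So, in addition to (3.10), we may require that each coordinate of $\xi_n^j/\xi_n^{j-1}$ lies within $2^{-j-1}$ of 1 for $n\le N_j$. The limiting iterates then stay in the open orthant.

Finally, take the $\varepsilon_j$ so small that $f=\lim f_j$ converges locally uniformly with all derivatives, and that $\nabla f$ is $\ell$-Lipschitz. Then $f(Z)=0$, and the orbit of $f$ follows the chain as before. The chain and the bounds (3.9)–(3.10) do not depend on $\ell$, which gives $\Omega$. □

### 4.2. The hybrid method with separate step sizes

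The hybrid step of [17] removes the divergence in Theorem 3.5, provided that its first half-space uses the current weights. Equip $E_1\times E_2$ with the $\ell_p$ norm, put $w_{-1}=w_0$, and define

$$\begin{cases}u_n=J^{-1}\big(Jw_n+\alpha_n(Jw_n-Jw_{n-1})\big),\\ z_n=T_{\rho_n,\sigma_n}u_n,\\ H_n=\{w:\mathcal D_n(w,z_n)\le\mathcal D_n(w,u_n)\},\\ H_n'=\{w:\langle Jw_0-Jw_n,w-w_n\rangle\le0\},\\ w_{n+1}=\Pi_{H_n\cap H_n'}w_0.\end{cases}\tag{4.2}$$

**Theorem 4.2.** *Under the standing assumptions, let $(\alpha_n)$ be bounded and let $\rho_n,\sigma_n\in[\epsilon,8^{1-p}]$, where $\epsilon>0$. Then (4.2) converges to $\Pi_\Gamma w_0$.*

*Proof.* We follow the argument of [17]. The set $H_n$ is defined by an affine inequality, and it contains $\Gamma$ by (2.2). Induction gives $\Gamma\subset H_n'$. Since $w_n=\Pi_{H_n'}w_0$, (2.1) yields

$$\Delta_p(w_n,w_0)+\Delta_p(w_{n+1},w_n)\le\Delta_p(w_{n+1},w_0)\le\Delta_p(\Pi_\Gamma w_0,w_0). \tag{4.3}$$

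Thus $(w_n)$ is bounded, $w_{n+1}-w_n\to0$ and $u_n-w_n\to0$. The inclusion $w_{n+1}\in H_n$ gives $z_n-w_{n+1}\to0$. Then (2.2) gives $Gu_n\to0$. Every cluster point therefore belongs to $\Gamma$, and by (4.3) it equals $\Pi_\Gamma w_0$. □

## 5. Example

Take $p=4$. Theorem 3.5 applies, for instance, with $\rho=\sigma'=1/512$ and $\sigma''=0.99/512$.

In Lemma 3.2 we may choose $k_1=3/4$ and $M=2$. In the actual coordinate $\xi=\sqrt h$, a loop goes out along the parabola $z=\xi^2$ and returns along $z=2\xi^2$. Leaving aside the contribution of $u$, the half-space attached to the outgoing point $(\xi_0^2,\xi_0)$ is

$$z\ge\tfrac32\xi_0\xi-\tfrac12\xi_0^2.$$

It contains the origin and the whole returning parabola. From the outgoing parabola it removes only the part with $\xi_0/2<\xi<\xi_0$.

So a later loop is obstructed only at the same scale. By (3.2), one finite advance in $u$ removes these obstructions at all scales simultaneously. The loops have infinite total length in the local norms, which gives the fourth coordinate unlimited time to drift. For $p=2$ the parabolas become rays, and the required interval $(2/p,1)$ for $k_1$ is empty.

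## 6. Conclusions

For consistent split equality problems in finite-dimensional $\ell_p$ spaces with $p\ge2$, the Bregman CQ method tolerates arbitrary separate step sizes, small and bounded away from zero, exactly when $p=2$. For $p>2$, two arbitrarily close values of one step size can send the iterates to infinity in a sufficiently large finite dimension. Thus the hybrid projection, introduced to obtain norm convergence in infinite dimensions, has a role in finite dimensions too: it lets the two agents choose their step sizes independently.

We have not determined the smallest dimension in which divergence occurs, or whether it occurs for a specific deterministic self-adaptive rule.

## References

1. H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Alternating proximal algorithms for weakly coupled convex minimization problems. Applications to dynamical games and PDE's, *J. Convex Anal.*, **15** (2008), 485–506.
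2. H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.*, **137** (2013), 91–129.
3. H. H. Bauschke, J. Bolte, M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, *Math. Oper. Res.*, **42** (2017), 330–348.
4. J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.*, **362** (2010), 3319–3363.
5. J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, **195** (2022), 553–603.
6. J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, *Math. Program.*, **146** (2014), 459–494.
7. Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algor.*, **8** (1994), 221–239.
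8. P. L. Combettes, B. C. Vũ, Variable metric quasi-Fejér monotonicity, *Nonlinear Anal.*, **78** (2013), 17–31.
9. A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.*, **25** (2015), 1211–1239.
10. A. Daniilidis, R. Deville, E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, *J. Optim. Theory Appl.*, **182** (2019), 81–109.
11. Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.
12. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35–61.
13. A. Moudafi, A relaxed alternating CQ-algorithm for convex feasibility problems, *Nonlinear Anal.*, **79** (2013), 117–121.
14. J. Nash, $C^1$ isometric imbeddings, *Ann. of Math.*, **60** (1954), 383–396.
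15. Q. V. Nguyen, Variable quasi-Bregman monotone sequences, *Numer. Algor.*, **73** (2016), 1107–1130.
16. F. Schöpfer, T. Schuster, A. K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, *Inverse Probl.*, **24** (2008), 055008.
17. M. Wang, L. Shi, C. Guo, An inertial iterative method for solving split equality problem in Banach spaces, *AIMS Math.*, **7** (2022), 17628–17646.
18. P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata*, **38** (1991), 211–227.
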